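# Smooth-Kernel Mean Shift Attains the Minimax Rate on Piecewise Lipschitz Images with a Diverging Range Bandwidth

Claude

*Autonomous unpublished manuscript*

## Abstract

We study mean shift in the joint spatial-intensity space, with a smooth, compactly supported kernel. The image is periodic, has $n$ pixels, and consists of Lipschitz pieces separated by smooth, disjoint edges. The noise is independent and non-degenerate, and has moments of all orders. Its law is unknown and may change from pixel to pixel, provided that its variance is Lipschitz.

Let the spatial bandwidth be a small multiple of $n^{-1/4}$, and let the range bandwidth lie between $Cn^{1/8}$ and a fixed power of $n$. We prove that the unmodified iteration then attains the minimax mean square error $n^{-1/2}$. Linking nearby limit points recovers the regions with the optimal order of area error. Both results persist under an unknown, symmetric, slowly varying blur that occupies a small fraction of the window.

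Conversely, among polynomially scaled bandwidths, a range bandwidth of order at least $n^{1/8}$ is necessary for the minimax rate. A fixed range bandwidth does no better than linear smoothing. The bandwidths of order $n^{-1/7}$ that come from density estimation give an error of order at least $n^{-1/7}$.

## 1. Introduction

Mean shift segmentation [6] treats each pixel as a point in the joint space of position and intensity, and moves it uphill on a Parzen density estimate. The outcome depends on a spatial bandwidth $h$ and a range (intensity) bandwidth $\lambda$.

Singh and Ahuja [15] asked how to choose these for a piecewise continuous image with unknown, non-stationary noise. They placed the question in a regression model and minimized a bound on the error of the density estimate. For $n$ pixels, this gives bandwidths of order $n^{-1/7}$. They reported that blurred edges and ramps break into steps, and suggested that ramps require a density model with explicit gradient information.

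The density estimate is only an intermediate object. We ask how accurately mean shift can recover the image and its regions, and which bandwidths achieve that accuracy.

Three lines of earlier work bear on this question.

- **(A) Clustering.** The consistency theory of mean shift [2, 3] concerns independent samples from a density with isolated modes. An image with stationary noise has flat ridges in place of such modes.
- **(B) Neighborhood filters.** At a fixed noise level, on images with edges, linear and median filters have worst-case mean square error of order $n^{-1/3}$. A two-scale median reaches $n^{-3/7}$ [1]. Filters that weight neighbors by intensity imitate an edge oracle when the noise is small compared with the jumps [4], and they are known to create steps on smooth images [5]. Nonlocal means reaches $n^{-1/2}$ up to a logarithmic factor on piecewise constant images [12].
- **(C) Minimax theory.** Optimal rates are attained by estimators that fit the edges explicitly [11].

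Our starting observation is that mean shift preserves edges in two ways. It gives little weight to dissimilar intensities, and it moves its window. The first mechanism relies on the noisy value of one pixel and misplaces a whole band of pixels along each edge. Taking $\lambda$ much larger than the intensities suppresses this mechanism but only slows the second. The iteration becomes gradient descent on the local variance, whose crest follows the edge to within a few pixels.

The contributions are as follows. They hold for the images, noise and bandwidths of Section 2 and the kernels of Section 3.

1. With $h=cn^{-1/4}$ and $\lambda\ge Cn^{1/8}$, the mean shift filter attains the minimax rate $n^{-1/2}$, with no logarithmic factor (Theorem 1). Ramps and a limited unknown blur are allowed.
2. A simple linking rule then finds the correct number of regions, with area error of the optimal order $n^{-1/2}$ (Theorem 2).
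3. The order $n^{1/8}$ is necessary. A fixed $\lambda$ gives risk at least $cn^{-1/3}$, and bandwidths of order $n^{-1/7}$ give risk at least $cn^{-1/7}$ (Theorem 3 and Corollary 4).

The minimax rates themselves are classical. What is new is that the standard iteration attains them, and the range bandwidth it needs to do so.

Several ingredients have precedents. Averaging over a nearby window of low variance is the idea behind the filter of Nagao and Matsuyama [13], and displacing windows away from edges appears in [9]. We bound the length of trajectories by comparing energy with the scarcity of small gradients. This is in the spirit of [14], and uses the usual counting argument of first-passage percolation [10].

Section 2 gives the model and Section 3 analyzes the iteration. Section 4 states the algorithm, Section 5 proves the results, and Section 6 discusses their limits.

## 2. Model

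The pixels $t$ form an $m\times m$ grid on the unit torus, and $n=m^2$. We observe

$$Y_t=\tilde r(t)+\varepsilon_t, \tag{1}$$

where $\tilde r$ is a possibly blurred version of the image $r$. Fix a large constant $L$.

**(A1) Image.** The edge set $\Gamma$ is a finite, possibly empty, union of disjoint simple closed $C^2$ curves of total length at most $L$. Every point at distance less than $1/L$ from $\Gamma$ has a unique nearest point on it. The *regions* $\Omega_1,\dots,\Omega_K$ are the components of the complement of $\Gamma$. We have $|r|\le L$, and $r$ is $L$-Lipschitz on each region. At each point of $\Gamma$ its one-sided limits differ by at least $1/L$, and $r$ equals one of them.

**(A2) Noise.** The $\varepsilon_t$ are independent and centered, and $E|\varepsilon_t|^q\le (Lq)^{Lq}$ for all $q\ge1$. Their variance $\sigma^2(t)$ is an $L_\sigma$-Lipschitz function on the torus, with $L_\sigma\le L$. The covariance matrix of $(\varepsilon_t,\varepsilon_t^2)$ has eigenvalues at least $1/L$.

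**(A3) Blur.** We have $\tilde r(t)=\int r(t+h\Sigma(t)z)\,\nu(dz)$. Here $\nu$ is a probability measure on the unit disc, invariant under $z\mapsto -z$, and $\Sigma$ is an $L$-Lipschitz matrix field with $\|\Sigma\|\le b_0$. The constant $b_0>0$ depends only on the kernel and is fixed in Lemma 2. Taking $\Sigma=0$ gives no blur.

For large $L$, (A2) covers the generalized Gaussian laws used in [15]. The noise may be much larger than the jumps.

We use the following standard consequences of (A1) [8].

- The two open discs of radius $1/L$ tangent to $\Gamma$ at a point do not meet $\Gamma$.
- A ball of radius less than $1/L$ about an edge point meets only the two adjacent regions.
- For $0<u<1/L$, the points of a region at distance at least $u$ from $\Gamma$ form a path-connected set.

Fix a small $\alpha>0$. We call bandwidths *admissible* if

$$h\le n^{-\alpha},\qquad nh^2\min(1,\lambda)\ge n^{\alpha},\qquad \lambda\le n^{1/\alpha}. \tag{2}$$

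Throughout, bandwidths are admissible and $n$ is large. The positive constants $c,C$ and all error terms are uniform given $L$, $\alpha$ and the kernel.

Two classical lower bounds [11, 16] serve as benchmarks. Both hold with Gaussian noise and no blur.

- Every estimator has worst-case risk $n^{-1}\sum_tE(\hat r(t)-r(t))^2\ge cn^{-1/2}$. This follows from Assouad's lemma, applied to about $n^{1/2}$ bumps of width and height of order $n^{-1/4}$.
- Every estimator of the regions has worst-case area error at least $cn^{-1/2}$. Indeed, a straight edge can move between two pixel columns without changing the data.

## 3. Analysis

We measure spatial lengths in units of $h$, unless stated otherwise, and extend the image periodically to the plane. The pixel spacing is then $1/w$, where

$$w=mh,\qquad h/w=n^{-1/2}.$$

Let $d(x)$ be the distance from $x$ to $\Gamma$. The fraction of pixels with $d(t)\le u$ is at most $Ch(u+1/w)$. Hence

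$$\frac1n\sum_t(1+d(t))^{-2}\le Ch,\qquad \frac1n\sum_t(1+wd(t))^{-2}\le Cn^{-1/2}. \tag{3}$$

Let $g\in C^\infty[0,\infty)$ be nonincreasing, positive on $[0,1)$ and zero on $[1,\infty)$. An example is $g(z)\propto e^{-1/(1-z)}$ for $z<1$. Normalize $\kappa(u)=g(|u|^2)$ to have integral one on $\mathbb R^2$. The Parzen kernel has the convex profile $k(z)=\int_z^\infty g$.

The mean shift map, as in [6] and Equation (12) of [15], is

$$(x,I)\longmapsto\frac{\sum_tG_t\,(t,Y_t)}{\sum_tG_t},\qquad G_t=g\Big(|x-t|^2+\frac{(Y_t-I)^2}{\lambda^2}\Big). \tag{4}$$

The trajectory of pixel $t$ is $p_j=(x_j,I_j)$, with $p_0=(t,Y_t)$. Put $D=w^{-2}\sum_tG_t$ and

$$\Phi(x,I)=\lambda^2\Big[\int k(|u|^2)\,du-w^{-2}\sum_tk\Big(|x-t|^2+\frac{(Y_t-I)^2}{\lambda^2}\Big)\Big].$$

Thus $\Phi$ is a decreasing affine function of the Parzen estimate. The step in (4) equals $-(\lambda^{-2}\nabla_x\Phi,\partial_I\Phi)/(2D)$.

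Write $\|(x,I)\|^2=\lambda^2|x|^2+I^2$. Convexity of $k$ gives the known bound [6, 7]

$$\Phi(p)\le\Phi(p_j)+D(p_j)\big(\|p-p_{j+1}\|^2-\|p_j-p_{j+1}\|^2\big)\quad\text{for all }p. \tag{5}$$

In particular, $\Phi\le\Phi(p_j)$ on the segment from $p_j$ to $p_{j+1}$. The Parzen estimate stays positive, so the iteration is well defined.

### 3.1. Descent on the Local Variance

Define the local mean, second moment and variance by

$$A(x)=w^{-2}\sum_t\kappa(x-t)Y_t,\qquad Q(x)=w^{-2}\sum_t\kappa(x-t)Y_t^2,\qquad V=Q-A^2.$$

We measure their fluctuations by

$$Z(x,R)=1+w\|A-EA\|_{C^2(B(x,R))}+w\|Q-EQ\|_{C^2(B(x,R))}.$$

By Rosenthal's inequality, each derivative of $w(A-EA)$ and $w(Q-EQ)$ has bounded moments at each point. Sobolev's inequality on unit discs then gives

$$EZ(x,R)^q\le C_qR^2\qquad(R\ge1,\ q>2). \tag{6}$$

Let $\mathcal G$ be the event that, for all $x$, $R$ and $t$,

$$Z(x,R)\le w^{1/10},\qquad |Y_t|\le w^{1/10},\qquad w^{-2}\sum_{|t'-x|\le1}Y_{t'}^4\le C.$$

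The same moment bounds and a union bound give $P(\mathcal G^c)\le Cn^{-10}$. On $\mathcal G$, the functions $A$, $Q$ and $V$ are bounded in $C^2$.

For smooth, compactly supported $\varphi$, Poisson summation gives $w^{-2}\sum_t\varphi(x-t)=\int\varphi+O(w^{-q})$ for every $q$. By (2), these lattice errors are negligible even after multiplication by a power of $\lambda$. We absorb them without further mention.

**Lemma 1.** *On $\mathcal G$, suppose $\lambda\ge C$ and $1+|Y_t|\le c\lambda$. Then*

$$x_1-t=\lambda^{-2}\big(Y_t\nabla A(t)-\tfrac12\nabla Q(t)\big)+O\big((1+Y_t^4)\lambda^{-4}\big). \tag{7}$$

*For $j\ge1$ we have $|I_j|\le C$ and $|x_{j+1}-x_j|\le C\lambda^{-2}$. For $j\ge2$,*

$$\begin{gathered}I_j=A(x_j)+O(\lambda^{-2}),\qquad \Phi(p_j)=V(x_j)+O(\lambda^{-2}),\\ x_{j+1}-x_j=-\frac{\nabla V(x_j)+O(\lambda^{-2})}{2\lambda^2}.\end{gathered} \tag{8}$$

*At every limit point, $|\nabla V|\le C\lambda^{-2}$.*

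*Proof.* The weight $G_t$ vanishes unless $|x-t|<1$, and

$$G_t=\kappa(x-t)+\lambda^{-2}g'(|x-t|^2)(Y_t-I)^2+O\big(\lambda^{-4}(Y_t-I)^4\big).$$

Also $G_t=\kappa(x-t)+O(\lambda^{-2}(Y_t-I)^2)$. For $1+|I|\le c\lambda$, this gives $D=1+O((1+I^2)\lambda^{-2})\ge\frac12$.

Use $(t-x)g'(|x-t|^2)=-\frac12\nabla\kappa(x-t)$ and $\int u\kappa=\int\nabla\kappa=0$. The image $(x',I')$ of $(x,I)$ then satisfies

$$x'-x=\lambda^{-2}\big(I\nabla A(x)-\tfrac12\nabla Q(x)\big)+O\big((1+I^4)\lambda^{-4}\big),$$
$$I'=A(x)+O\big((1+I^2)\lambda^{-2}\big).$$

This proves (7) and, by induction, the bounds for $j\ge1$.

For $j\ge2$ we get $I_j=A(x_{j-1})+O(\lambda^{-2})=A(x_j)+O(\lambda^{-2})$, and the formula for the step follows. For bounded $I$, expanding $k$ gives $\Phi=V+(I-A)^2+O(\lambda^{-2})$. This completes (8).

Finally, $\Phi$ is bounded below, so by (5) the steps tend to zero. ∎

By (5) and (8),

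$$V(x_j)\le V(x_i)+C\lambda^{-2}\qquad(j\ge i\ge2). \tag{9}$$

### 3.2. Behavior at Edges

Let $\kappa_1$ be the one-dimensional marginal of $\kappa$. It is smooth and even, positive exactly on $(-1,1)$, and nonincreasing on $[0,\infty)$.

An *edge profile* is an odd, nondecreasing function $\rho$ that equals $1$ on $(b_0,\infty)$. Put

$$U=\kappa_1*\rho,\qquad v=\kappa_1*\rho^2-U^2.$$

Then $U$ is odd, $v$ is even and nonnegative, and $U=1$, $v=0$ on $[2,\infty)$.

**Lemma 2.** *If $b_0$ is small enough, every edge profile satisfies:*

1. *$v\ge c$ on $[0,\frac14]$;*
2. *$(1-U)^2\le v$ on $[\frac14,\infty)$;*
3. *$-v'(s)\ge c\min\{s,v(s)\}$ for $s\ge0$.*

*Proof.* For $\rho=\operatorname{sgn}$ we have $U_0(s)=2\int_0^s\kappa_1$, $v_0=1-U_0^2$ and $v_0'=-4U_0\kappa_1$. In general $\|v-v_0\|_{C^2}\le Cb_0$. This gives part 1.

Choose $s_1\in(\frac34,1)$ with $\kappa_1(2s_1-1)\le\frac14$, and require $b_0\le1-s_1$. On $[0,s_1]$ we have $-v_0'(s)\ge cs$. Since $v'(0)=v_0'(0)=0$, we also have $|v'(s)-v_0'(s)|\le Cb_0s$. This gives part 3 on $[0,s_1]$.

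For $s\ge b_0$, put $\zeta=1-\rho$ and, for $i=1,2$,

$$M_i=\kappa_1*\zeta^i,\qquad N_i=-M_i'=\int|\kappa_1'(s-y)|\,\zeta(y)^i\,dy.$$

Then $v=M_2-M_1^2$. Since $\zeta$ vanishes beyond $b_0$, the Cauchy–Schwarz inequality gives

$$M_1^2\le\tfrac12M_2,\qquad N_1^2\le\kappa_1(s-b_0)N_2.$$

The first inequality proves part 2.

The function $\zeta^i$ is a positive mixture of indicators of half-lines $(-\infty,y]$ with $y\le b_0$. Moreover $\int_z^\infty\kappa_1\le\kappa_1(z)$ for $z\ge0$. Hence $M_i\le N_i$. For $s\ge s_1$ we conclude that

$$-v'=N_2-2M_1N_1\ge N_2-2N_1^2\ge\tfrac12N_2\ge\tfrac12v.\qquad∎$$

**Lemma 3.** *For each point $x_*$ there are deterministic numbers $\mu,a$, an edge profile, and an affine function $s$ with $|\nabla s|=1$, such that on $\mathcal G$,*

$$A=\mu+aU(s)+O(e),\qquad V=\sigma^2(x_*)+a^2v(s)+O(e) \tag{10}$$

*in $C^2(B(x_*,30))$, where $e=h+Z(x_*,30)/w$.*

*If $d(x_*)>33$, then $a=0$ and $\mu=r(x_*)$. Otherwise $1/(2L)\le|a|\le L$ and $s(x_*)=d(x_*)$. In that case each of the two sets $\{\pm s>Ch\}\cap B(x_*,33)$ lies in a single region, and $r=\mu\pm a+O(h)$ there.*

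*Proof.* Suppose $d(x_*)\le33$. Let $\{s=0\}$ be the tangent line at the nearest edge point, and let $\mu\pm a$ be the one-sided limits there. The tangent discs have radius $1/(Lh)$, which gives the last assertion. Set

$$\rho(y)=\int\operatorname{sgn}\big(y+\langle\nabla s,\Sigma(x_*)z\rangle\big)\,\nu(dz),\qquad r^*=\mu+a\rho(s).$$

Fix $z$. On $B(x_*,31)$, the integrands that define $\tilde r(t)$ and $r^*(t)$ differ by $O(h)$ outside a strip of width $O(h)$. This strip contains $O(w^2h+w)$ pixels. Hence

$$w^{-2}\sum_{t\in B(x_*,31)}|\tilde r(t)-r^*(t)|\le C(h+1/w).$$

Since $r^*$ is a bounded monotone function of $s$, the Riemann sums of $r^*$ and $(r^*)^2$ against derivatives of $\kappa$ have error $O(1/w)$. Therefore, up to $O(h+1/w)$ in $C^2$,

$$EA=\kappa*r^*,\qquad EQ=\kappa*(r^*)^2+\sigma^2(x_*).$$

Adding the fluctuations gives (10). If $d(x_*)>33$, the same argument applies with $r^*=r(x_*)$. ∎

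Taking $x_*=x$, we obtain on $\mathcal G$

$$\begin{aligned}V(x)&\ge\sigma^2(x)-C\big(h+Z(x,30)/w\big)&&\text{for all }x,\\ V(x)&\ge\sigma^2(x)+c&&\text{if }d(x)\le\tfrac14.\end{aligned} \tag{11}$$

Thus edges are barriers. The next lemma shows that a trajectory starting slightly to one side of a barrier descends on that side.

**Lemma 4.** *In the setting of Lemma 1, put $\delta=h+Z(x_2,30)/w+\lambda^{-2}$. There is a constant $C_1$ such that, if $d(x_2)\ge C_1\delta$, the following holds for some $J\ge2$. The points $x_2,\dots,x_J$ lie in one region and within distance $5$ of $x_2$, and*

$$V(x_J)\le\sigma^2(x_2)+C\delta.$$

*Proof.* Apply Lemma 3 at $x_*=x_2$. If $a=0$, take $J=2$.

Otherwise, put $s_j=s(x_j)$, and let $J$ be the first index $j\ge2$ with $v(s_j)\le C_1\delta$. While $x_j\in B(x_2,30)$ and $s_j\ge0$, (8) and (10) give

$$x_{j+1}-x_j=\frac{a^2|v'(s_j)|\nabla s+O(\delta)}{2\lambda^2}.$$

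If $j<J$ and $s_j\ge C_1\delta$, then Lemma 2 gives $|v'(s_j)|\ge cC_1\delta$. For large $C_1$, it follows that

$$s_{j+1}-s_j\ge\delta\lambda^{-2},\qquad |x_{j+1}-x_j|\le2(s_{j+1}-s_j).$$

Before time $J$ we have $s_j<2$. By induction, $J$ is finite, the total displacement is at most $5$, and $s_j\ge C_1\delta$ throughout. Lemma 3 now gives the conclusions. ∎

For constant regions separated by parallel straight edges, with constant variance and no blur, the local model is exact. The term $h$ can then be deleted from $e$ and $\delta$.

### 3.3. Behavior on Ramps

A window that travels far along a ramp reports the wrong intensity. We show that the noise prevents such travel. In this subsection, assume $hw\le L$.

Put $H=w\nabla V$. For $\eta>0$, define the *cost* of a polygonal curve to be $\int(|H|-\eta)_+\,d\ell$, where $d\ell$ is arc length. Call a point $y$ *bad* if $B(y,21)$ contains a curve of diameter at least $20$ and cost less than $\eta$. This event depends only on the pixels in $B(y,22)$.

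**Lemma 5.** *For every $p>0$ there is $\eta>0$ such that, for all large $n$, each point is bad with probability at most $p$.*

*Proof.* At a fixed point $x$, the vector $H(x)$ is the sum of a deterministic vector, a remainder $O(Z(x,1)^2/w)$, and

$$w^{-1}\sum_{|t-x|<1}\big[\nabla\kappa(x-t)(\varepsilon_t^2-\sigma^2(t))+c_t\varepsilon_t\big],$$

where the $c_t$ are bounded deterministic vectors. By (A2), the covariance matrix of this sum is bounded below. The Berry–Esseen theorem in dimensions two and one gives, for fixed $u>0$ and any unit vector $\omega$,

$$P(|H(x)|\le u)\le Cu^2+o(1),\qquad P(|\langle H(x),\omega\rangle|\le u)\le Cu+o(1). \tag{12}$$

Apply Lemma 3 at $y$, and complete $s$ to orthonormal coordinates $(s,\tau)$. Work in the square of side $42$ centered at $y$ and aligned with these coordinates. It lies inside $B(y,30)$.

The main term in (10) does not depend on $\tau$. Hence there is a constant $M$ such that, except with probability $p/2$, we have $|\partial_\tau H|\le M$ on the square. Since $H$ is a gradient, we then also have $|\partial_sH_\tau|\le M$. We work on this event.

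Let $\eta=\theta^3$ with $\theta$ small, and consider a curve that makes $y$ bad. The part of it on which $|H|>3\theta^2$ has length less than $\theta/2$. There are two cases.

*Case 1: the range of $s$ on the curve has length at least $\theta$.* Then, for a set of values of $s$ of measure at least $\theta/2$, the corresponding line contains a point with $|H|\le3\theta^2$. On such a line, some point of a fixed $\theta^2$-net has $|H|\le(3+M)\theta^2$. By (12), for each fixed $s$ this has probability at most $C_M\theta^2+o(1)$. By Fubini's theorem and Markov's inequality, this case has probability at most $C_M\theta+o(1)$.

*Case 2: the range of $s$ has length less than $\theta$.* Then the range of $\tau$ contains $[\tau_0,\tau_0+4]$ for some integer $\tau_0$. Each of the strips $\tau\in[\tau_0,\tau_0+\theta]$ and $\tau\in[\tau_0+3,\tau_0+3+\theta]$ contains a point of the curve with $|H|\le3\theta^2$. So, for some $s_0$ in a fixed $\theta$-net,

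$$|H_\tau(s_0,\tau_0)|\le3(1+M)\theta,\qquad |H_\tau(s_0,\tau_0+3)|\le3(1+M)\theta.$$

These two variables depend on disjoint sets of pixels, and there are $O(1/\theta)$ choices of $(s_0,\tau_0)$. By (12), this case also has probability at most $C_M\theta+o(1)$.

Choosing $\theta$ small completes the proof. ∎

**Lemma 6.** *There is $\eta>0$ with the following property. For each pixel $t$ and each $R\in[200,w^{1/2}]$, with probability at least $1-Ce^{-cR}$, every polygonal curve from $B(t,6)$ to the complement of $B(t,R)$ has cost at least $\eta R/400$.*

*Proof.* Stop the curve when it reaches distance $R$ from $t$. Let $y_0\in\mathbb Z^2$ be nearest to its starting point. While the endpoint is farther than $60$ from $y_i$, take the last point of the curve at distance $60$ from $y_i$, and let $y_{i+1}\in\mathbb Z^2$ be nearest to that point.

This produces at least $N=\lfloor R/100\rfloor$ points, and we keep the first $N$. They are pairwise at least $59$ apart, and consecutive ones are at most $61$ apart. Each ball $B(y_i,21)$ contains a piece of the curve of diameter at least $20$.

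The period $1/h\ge w/L$ is much larger than $R$. For a fixed sequence, the events that its points are bad are therefore independent. There are at most $C\cdot123^{2N}$ sequences. The probability that one of them has at least $N/2$ bad points is at most $C\cdot123^{2N}2^Np^{N/2}$, which is at most $Ce^{-N}$ for small $p$. Outside this event, every curve costs at least $\eta N/2$. ∎

## 4. Segmentation with a Wide Range Window

### 4.1. Algorithm

1. *Mean shift.* Iterate (4) from each pixel. Let $(\hat x_t,\hat I_t)$ be a limit point of its trajectory. If there are several, take one with the largest intensity, breaking ties lexicographically. No convergence theorem is needed.
2. *Filtering.* The filtered image is $\hat I_t$.
3. *Linking.* Link two horizontally or vertically adjacent pixels if their limit points are within Euclidean distance $1/\log n$. Here position is measured on the unit torus, and intensity in its original units.
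4. *Segmentation.* Discard the connected components with fewer than $n/\log n$ pixels. The remaining components, viewed as unions of pixel squares, are the segments.

Steps 1 and 2 are the standard filter. Steps 3 and 4 have the same form as in [15], but their thresholds are not tied to the bandwidths. Some change of this kind is needed, since a jump divided by $\lambda$ tends to zero.

### 4.2. Bandwidth Selection

For a small constant $c_0$ and a large constant $C_0$, we use admissible bandwidths that satisfy

$$\sqrt n\,h^2\le L,\qquad L_\sigma\sqrt n\,h^2\le c_0,\qquad \lambda^2\ge C_0\sqrt n\,h. \tag{13}$$

Equivalently, $hw\le L$, $L_\sigma hw\le c_0$ and $\lambda^2\ge C_0w$.

The choice $h=cn^{-1/4}$, $\lambda=Cn^{1/8}$ satisfies (13) for the whole model. If the noise variance is constant, one may take $h=n^{-1/4}$ and $\lambda=n^{1/4}$. That choice uses no information about the image or the noise law.

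## 5. Results

### 5.1. Filtering

**Theorem 1.** *Under (A1)–(A3), for admissible bandwidths satisfying (13),*

$$\frac1n\sum_tE\big(\hat I_t-r(t)\big)^2\le\frac{C}{nh^2}.$$

*In particular, $h=cn^{-1/4}$ and $Cn^{1/8}\le\lambda\le n^{1/\alpha}$ give the minimax rate $n^{-1/2}$.*

The error is measured against the sharp image $r$, so the filter also removes the blur.

*Proof.* Call a pixel *regular* if

$$d(t)\ge C_2\big(Z(t,31)+Y_t^2\big)/w,$$

where $C_2$ is a large constant. By (6) and (A2),

$$P(t\text{ is not regular})\le C(1+wd(t))^{-3}. \tag{14}$$

On $\mathcal G$, Lemma 1 applies to every pixel. It gives $|\hat I_t|\le C$ and $|x_2-t|\le C(1+Y_t^2)/w\le1$.

*Leaving the edge.* Let $t$ be regular, and work on $\mathcal G$. For large $C_2$, the point $x_2$ lies in the region of $t$ and Lemma 4 applies. Thus $x_J$ lies in that region, the iterates up to time $J$ lie in $B(t,6)$, and

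$$V(x_J)\le\sigma^2(t)+CZ(t,31)/w. \tag{15}$$

*Distance travelled.* For $j\ge2$, (5) and (8) give

$$\Phi(p_j)-\Phi(p_{j+1})\ge\tfrac12\lambda^2|x_{j+1}-x_j|^2\ge\tfrac14\int_{[x_j,x_{j+1}]}\big(|\nabla V|-C\lambda^{-2}\big)_+\,d\ell.$$

Choose $C_0$ so that $Cw\lambda^{-2}\le\eta$, with $\eta$ from Lemma 6. The cost of a step is then at most $4w$ times the decrease in $\Phi$.

Let $R_t=\sup_j|x_j-t|$. Suppose $R_t>R$, where $200\le R\le w^{1/2}$, and let $x_j$ be the first iterate outside $B(t,R)$. By (8), (11) and (15), the path from $x_J$ to $x_j$ has cost at most

$$4w\big(V(x_J)-V(x_j)\big)+C\le4L_\sigma hw(R+1)+CZ(t,R+31).$$

For small $c_0$, the first term on the right is at most $\eta R/800$. So either the conclusion of Lemma 6 fails, or $Z(t,R+31)\ge cR$. By (6), for every $q$,

$$P(\mathcal G,\ t\text{ regular},\ R_t>R)\le C_qR^{-q}\qquad(1\le R\le w^{1/2}). \tag{16}$$

Let $\mathcal G'$ be the event that $\mathcal G$ holds and every regular pixel has $R_t\le w^{1/2}$. Then $P(\mathcal G')\ge1-Cn^{-10}$.

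Put $W_t=R_t+Z(t,R_t+31)$ if $\mathcal G'$ holds and $t$ is regular, and $W_t=0$ otherwise. By (6) and (16), $P(W_t>u)\le C_qu^{-q}$ for all $q$ and $u\ge1$. Also $W_t\le2w^{1/2}$.

*The final intensity.* On $\mathcal G'$, for regular $t$ and $j\ge J$, (9) and (15) give

$$V(x_j)\le\sigma^2(x_j)+CW_t/w. \tag{17}$$

By (11), $d(x_j)>\frac14$. The steps are shorter than $\frac14$, so the trajectory stays in the region of $t$. Consequently $|r(x_j)-r(t)|\le LhR_t\le CW_t/w$.

Apply Lemma 3 at $x_j$. With $s=d(x_j)$, it gives

$$I_j=r(x_j)-a(1-U(s))+O(W_t/w).$$

The middle term vanishes if $s\ge2$. In all cases its square is at most $a^2v(s)\le CW_t/w$, by Lemma 2, (10) and (17). Therefore

$$\big(\hat I_t-r(t)\big)^2\le C\frac{W_t^2}{w^2}+C\frac{W_t}{w}\,\mathbf 1\{W_t\ge d(t)-2\}. \tag{18}$$

*Summation.* The right side of (18) has expectation at most $Cw^{-2}+Cw^{-1}(1+d(t))^{-2}$. By (3), its average over the pixels is at most $C(w^{-2}+n^{-1/2})$.

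By (3) and (14), the irregular pixels contribute at most $Cn^{-1/2}$ on $\mathcal G'$. Off $\mathcal G'$, use $|\hat I_t|\le\max_{t'}|Y_{t'}|$ and the Cauchy–Schwarz inequality, which give a contribution $O(n^{-4})$. Since $n^{-1/2}=h/w\le Lw^{-2}$, the theorem follows. ∎

### 5.2. Segmentation

**Theorem 2.** *Under the assumptions of Theorem 1, there is an event $\mathcal G'$ of probability at least $1-Cn^{-10}$ on which the algorithm returns exactly $K$ segments. They can be numbered $\hat\Omega_1,\dots,\hat\Omega_K$ so that, with areas measured on the unit torus,*

$$E\Big[\mathbf 1_{\mathcal G'}\sum_{i=1}^K\operatorname{area}(\hat\Omega_i\triangle\Omega_i)\Big]\le Cn^{-1/2}.$$

*Proof.* Work on the event $\mathcal G'$ of the preceding proof.

*Different regions are not merged.* In the joint space of Step 3, let $S_i$ be the closure of the graph of $r$ over $\Omega_i$. Let $S_0$ be the graph over $\Gamma$ of the average of the two one-sided limits. By (A1), the sets $S_0,\dots,S_K$ are pairwise at distance at least $c$.

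Consider the limit point $(x,I)$ of any pixel, regular or not, and apply Lemma 3 at $x$. If $a=0$, then $I=r(x)+o(1)$. Otherwise Lemma 1 gives $|v'(s)|=o(1)$, where $s=d(x)$. Lemma 2 leaves two possibilities:

- $s=o(1)$, and then $I=\mu+o(1)$;
- $v(s)=o(1)$, and then $s>\frac14$ and $I=r(x)+o(1)$.

So each limit point is within $o(1)$ of exactly one set $S_i$. Linked pixels must have the same index $i$.

*Each region gives one segment.* By (18), a regular pixel has its limit point within $O(w^{-1/4})=o(1/\log n)$ of $(t,r(t))$ in the joint space. Hence regular pixels of $\Omega_i$ have index $i$, and adjacent ones are linked.

All pixels with $d(t)\ge\frac12$ are regular. The set $\{x\in\Omega_i:d(x)\ge1\}$ is path-connected, and any path in it can be followed within distance $2/w$ by adjacent pixels. Its pixels, which number at least $cn$, therefore lie in one segment $\hat\Omega_i$. These $K$ segments are distinct.

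Every other component lies within distance $1$ of $\Gamma$. It has at most $Cnh<n/\log n$ pixels and is discarded.

*Area error.* Let $t\in\Omega_i$ with $4/w<d(t)<1$. Follow the normal away from $\Gamma$ by adjacent pixels until the distance from $\Gamma$ reaches $1$. If all these pixels are regular, then $t\in\hat\Omega_i$. By (14), one of them is irregular with probability at most

$$C\sum_{l\ge0}(wd(t)+l)^{-3}\le C(wd(t))^{-2}.$$

By (3), the expected fraction of pixels lost in this way is at most $Cn^{-1/2}$. The pixel squares with $d(t)\le4/w$ also have total area at most $Cn^{-1/2}$. ∎

### 5.3. Other Bandwidths

Let $\mathcal R(h,\lambda)$ be the supremum of $n^{-1}\sum_tE(\hat I_t-r(t))^2$ over images satisfying (A1), with no blur and standard Gaussian noise. We take $L$ larger than a constant that depends only on $g$ and $\alpha$.

**Theorem 3.** *For admissible bandwidths and large $n$:*

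*(a) $\mathcal R(h,\lambda)\ge c\,h/(1+\lambda^2)$.*

*(b) For each fixed $\lambda_1>0$ there is $c_1>0$ such that $\mathcal R(h,\lambda)\ge c_1/(nh^2)$ whenever $\lambda\ge\lambda_1$.*

*Proof of (a).* Let $r_a$ equal $-a$ and $+a$ on the two halves of the torus, separated by vertical edges. We fix a threshold $\lambda_*$ below and treat the two sides of it separately.

*Large $\lambda$.* If $\lambda^2>w$, then $h/\lambda^2<n^{-1/2}$ and the benchmark of Section 2 applies. So let $\lambda_*\le\lambda\le\sqrt w$, and use the image $r_1$. The constants of Section 3 for this single image do not depend on $L$, and the term $h$ is absent from $\delta$.

Let $s$ be the signed distance to one edge, positive on the bright side. At least $mw/\lambda^2$ pixels satisfy $-2\lambda^{-2}\le s(t)<0$. Fix one of them.

The contribution of $Y_t$ to $Z(t,31)$ is $O((1+Y_t^2)/w)$. Hence there is a constant $z_0$ such that, for any fixed $y_0$, the event

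$$\mathcal G\cap\{Z(t,31)\le z_0\}\cap\{y_0\le Y_t\le y_0+1\}$$

has probability bounded away from zero. On this event, for large $\lambda_*$, we have $\partial_sA(t)\ge\kappa_1(0)$ and $|x_2-t|\le1$. Lemma 1 gives

$$s(x_2)\ge\big(\kappa_1(0)y_0-C\big)\lambda^{-2}-Cy_0^4\lambda^{-4},$$

while $\delta\le(z_0+1)\lambda^{-2}$.

Choose $y_0$ large, and then $\lambda_*$ large. Lemma 4 now applies on the bright side. By (9) and (11), the trajectory remains there. On that side $A\ge-o(1)$, so $\hat I_t\ge-\frac12$, whereas $r_1(t)=-1$. The risk is therefore at least $cmw/(\lambda^2n)=ch/\lambda^2$.

*Small $\lambda$.* Let $\lambda\le\lambda_*$, and use $r_a$ with $a>\lambda_*$. Put

$$F(x,I)=\frac1{w^2\lambda}\sum_tk\Big(|x-t|^2+\frac{(Y_t-I)^2}{\lambda^2}\Big).$$

With $\phi$ the standard normal density,

$$EF(x,I)=w^{-2}\sum_t\int k(|x-t|^2+y^2)\,\phi\big(I+\lambda y-r_a(t)\big)\,dy.$$

Hence $EF(x,0)\le C\phi(a-\lambda_*)$ for all $x$. Also $EF(x,I)\ge c\phi(1+\lambda_*)$ if $d(x)\le\frac12$ and $I\in[a,a+1]$. Fix $a$ so large that the second bound is at least twice the first, and require $L\ge a$.

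The summands of $F$ are at most $Cn^{-\alpha}$, and its variance is at most $Cn^{-\alpha}$. Moreover $F(\cdot,0)$ is $Cn$-Lipschitz. Bernstein's inequality on a polynomial net gives $\sup_x|F(x,0)-EF(x,0)|\to0$ in probability.

Take a dark pixel $t$ with $d(t)\le\frac12$. Conditionally on $Y_t\in[a,a+1]$, Chebyshev's inequality shows that $F(t,Y_t)>\sup_xF(x,0)$ with probability tending to one. By (5), the polygonal trajectory then cannot meet the plane $I=0$. So $\hat I_t\ge0$ with probability at least $c$, whereas $r_a(t)=-a$. Such pixels make up a fraction at least $ch$ of the image. ∎

*Proof of (b).* Take $r=0$ and fix a pixel $t$. Constants may now depend on $\lambda_1$. Let $\mathcal E$ be the event that the trajectory of $t$ stays in $B(t,4)$ forever. We first show that $P(\mathcal E)\ge c$.

Up to lattice errors,

$$\Phi(x,I)=w^{-2}\sum_{t'}\psi(x-t',Y_{t'}-I),\qquad \psi(u,y)=\int_0^{y^2}g(|u|^2+z/\lambda^2)\,dz.$$

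Every derivative of $\psi$ is bounded by a polynomial in $|y|$, uniformly for $\lambda\ge\lambda_1$. The argument for (6) therefore applies on $\{|x-t|\le6,\ |I|\le1\}$. On this set, the $C^1$ norms of $w(\Phi-E\Phi)$ and $w(D-ED)$ have bounded moments. We may assume that they are at most $w^{1/10}$, at a cost $o(1)$ in probability.

Again up to lattice errors, $E\Phi=\bar\Phi(I)$ does not depend on $x$. The function $\bar\Phi$ is even and has bounded second derivative on $[-1,1]$. It is smallest at $0$, because $\psi$ increases with $|y|$.

Put $\gamma(y)=\int g(|u|^2+y^2/\lambda^2)\,du$. On the set above, one step satisfies

$$x'-x=O(w^{-9/10}),\qquad I'=T(I)+O(w^{-9/10}),\qquad T(I)=\frac{E[\varepsilon\gamma(\varepsilon-I)]}{E[\gamma(\varepsilon-I)]}.$$

The function $T$ is odd. For $I\in[0,1]$ we have $T(I)\ge0$, since $\gamma$ is even and decreases with $|y|$. Furthermore,

$$I-T(I)=\frac{\int y\gamma(y)\phi(y)\sinh(Iy)\,dy}{\int\gamma(y)\phi(y)\cosh(Iy)\,dy}\ge cI.$$

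So if $|Y_t|\le1$, the intensity stays in $[-1,1]$ as long as the position stays in $B(t,6)$. After $J=\lceil C\log w\rceil$ steps we have $|x_J-t|+|I_J|\le w^{-4/5}$, and hence

$$\Phi(p_J)\le\Phi(t,0)+o(1/w).$$

Now consider two events.

- For a large constant $z_1$, with probability at least $\frac12$, we have $\Phi\ge\bar\Phi(0)-z_1/w$ on $\{4\le|x-t|\le5,\ |I|\le1\}$.
- With probability at least $c$, we have $|Y_t|\le1$ and $\Phi(t,0)\le\bar\Phi(0)-(z_1+1)/w$. This follows from the Berry–Esseen theorem, since the variance of $w\Phi(t,0)$ is bounded above and below.

These events depend on disjoint sets of pixels, so they are independent. When both occur, (5) keeps the trajectory out of the annulus, and its steps are too short to jump across. Thus $P(\mathcal E)\ge c$.

The event $\mathcal E$, and the value of $\hat I_t$ on it, depend only on the $N\le Cw^2$ pixels in $B(t,5)$. Adding a constant to those pixels preserves $\mathcal E$ and adds the same constant to $\hat I_t$. Their average is $N(0,1/N)$ and is independent of their deviations from the average. Conditioning on the deviations gives

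$$E\big[\hat I_t^2\,\mathbf 1_{\mathcal E}\big]\ge P(\mathcal E)/N\ge c/w^2.\qquad∎$$

**Corollary 4.** *Along any sequence of admissible bandwidths:*

1. *If $\mathcal R(h,\lambda)=O(n^{-1/2})$, then $\lambda\ge cn^{1/8}$ and $h\ge cn^{-1/4}$ for some $c>0$.*
2. *If $\lambda$ stays between two positive constants, then $\mathcal R(h,\lambda)\ge cn^{-1/3}$ for some $c>0$.*
3. *If $h$ and $\lambda$ are of order $n^{-1/7}$, then $\mathcal R(h,\lambda)\ge cn^{-1/7}$ for some $c>0$.*

*Proof.* For part 1, Theorem 3(a) gives $1+\lambda^2\ge cw\to\infty$. Theorem 3(b) then gives $w^2\ge c\sqrt n$, and both bounds follow. Part 2 follows from $h+1/(nh^2)\ge n^{-1/3}$. Part 3 is a case of Theorem 3(a). ∎

## 6. Discussions and Conclusions

In this model, density estimation and image recovery call for opposite range bandwidths. The first sends $\lambda$ to zero. The second requires $\lambda$ to grow at least as fast as $n^{1/8}$, and that growth suffices for minimax optimality.

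The results also bear on the two difficulties reported in [15]. Asymptotically, Lipschitz ramps need no gradient information in the density model. The noise stops each window close to its starting point, so the steps on a ramp shrink and the linking rule joins them. A symmetric blur is harmless as long as it occupies a small fraction of the window, which at the optimal bandwidth is of order $n^{1/4}$ pixels.

The theory has several limits.

- It is asymptotic, and we have not tested it on real images.
- A large $\lambda$ makes the spatial steps short, so the iteration is slow.
- The kernel must be smooth and compactly supported. The Gaussian and Epanechnikov kernels are not covered.
- Image borders, corners, junctions and blur wider than the window are not treated.
- The noise variance must be continuous across edges. A jump in variance would move the crest of $V$ off the edge.
- Optimality refers to Lipschitz pieces. For smoother pieces, estimators that fit the edges can achieve a smaller mean square error at the pixels.

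## References

[1] E. Arias-Castro and D. L. Donoho. Does median filtering truly preserve edges better than linear filtering? *Ann. Statist.*, 37(3):1172–1206, 2009.

[2] E. Arias-Castro, D. Mason, and B. Pelletier. On the estimation of the gradient lines of a density and the consistency of the mean-shift algorithm. *J. Mach. Learn. Res.*, 17, 2016.

[3] E. Arias-Castro and W. Qiao. Clustering by hill-climbing: consistency results. arXiv:2202.09023, 2022.

[4] E. Arias-Castro, J. Salmon, and R. Willett. Oracle inequalities and minimax rates for nonlocal means and related adaptive kernel-based methods. *SIAM J. Imaging Sci.*, 5(3), 2012.

[5] A. Buades, B. Coll, and J.-M. Morel. The staircasing effect in neighborhood filters and its solution. *IEEE Trans. Image Process.*, 15(6), 2006.

[6] D. Comaniciu and P. Meer. Mean shift: a robust approach toward feature space analysis. *IEEE Trans. PAMI*, 24(5):603–619, 2002.

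[7] M. Fashing and C. Tomasi. Mean shift is a bound optimization. *IEEE Trans. PAMI*, 27(3), 2005.

[8] H. Federer. Curvature measures. *Trans. Amer. Math. Soc.*, 93:418–491, 1959.

[9] B. Fischl and E. L. Schwartz. Adaptive nonlocal filtering: a fast alternative to anisotropic diffusion for image enhancement. *IEEE Trans. PAMI*, 21(1), 1999.

[10] H. Kesten. Aspects of first passage percolation. In *École d'Été de Probabilités de Saint-Flour XIV*, Lecture Notes in Math. 1180. Springer, 1986.

[11] A. P. Korostelev and A. B. Tsybakov. *Minimax Theory of Image Reconstruction*. Springer, 1993.

[12] A. Maleki, M. Narayan, and R. G. Baraniuk. Suboptimality of nonlocal means for images with sharp edges. *Appl. Comput. Harmon. Anal.*, 33(3), 2012.

[13] M. Nagao and T. Matsuyama. Edge preserving smoothing. *Computer Graphics and Image Processing*, 9(4), 1979.

[14] F. Nazarov, M. Sodin, and A. Volberg. Transportation to random zeroes by the gradient flow. *Geom. Funct. Anal.*, 17, 2007.

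[15] M. Singh and N. Ahuja. Regression based bandwidth selection for segmentation using Parzen windows. *Proc. ICCV*, 2003.

[16] C. J. Stone. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*, 10(4):1040–1053, 1982.
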